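# The Second-Order Term in the Approximability of Combinatorial Auctions with Submodular Utility Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study welfare maximization with $m$ goods and any number of players with monotone submodular utilities. Khot, Lipton, Markakis and Mehta proved that a ratio of $1-1/e+\epsilon$ is NP-hard to achieve for every constant $\epsilon>0$. We make the error term polynomially small. For succinctly represented utilities and every fixed $\delta>0$, the ratio $1-1/e+m^{-1/4+\delta}$ is NP-hard, even with identical players. If utilities may differ, the ratio $1-1/e+m^{-1/3+\delta}$ is impossible in randomized polynomial time unless $\mathbf{NP}=\mathbf{RP}$. The exponent cannot be raised beyond $1/2$: a randomized polynomial time algorithm with value queries achieves $1-1/e+\Omega(m^{-1/2})$, regardless of the number of players.

**Keywords** Combinatorial auctions · Submodular · Social welfare · Hardness of approximation · List decoding

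## 1 Introduction

In a combinatorial auction, $m$ indivisible goods are divided among $n$ players, and player $i$ derives utility $v_i(S)$ from a bundle $S$. The *allocation problem* asks for a partition $(S_1,\dots,S_n)$ of the goods with the largest *social welfare* $\sum_i v_i(S_i)$. We consider monotone submodular utilities, for which a good becomes less useful as the bundle grows.

A utility function has exponentially many values, so the way it is accessed matters. It may have a *succinct representation*, from which its values are computed in polynomial time. It may instead be available through *value queries*, which return $v_i(S)$ for a given $S$. In both models the best constant approximation ratio is $1-1/e$. This leaves open how far above $1-1/e$ an efficient algorithm can get as a function of $m$.

### 1.1 Previous Work

The greedy algorithm has ratio $1/2$ [12]. Khot et al. [10], building on Feige [4], showed that $1-1/e+\epsilon$ is NP-hard for every constant $\epsilon>0$. Vondrák [18] (see also [1]) achieved $1-1/e$ with the continuous greedy algorithm. Feldman, Naor and Schwartz [6] achieved $1-(1-1/n)^n$, whose advantage over $1-1/e$ vanishes as players are added.

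Mirrokni, Schapira and Vondrák [14] proved that beating $1-(1-1/n)^n$ by a constant requires exponentially many value queries. Dobzinski and Vondrák [2] transferred such bounds to succinct utilities by hiding a satisfying assignment in a list-decodable code. They need the assignment to be unique, and hence assume $\mathbf{NP}\ne\mathbf{RP}$. For the related problem of maximizing one function under a cardinality constraint, a value-query bound with polynomially small error appears in [13].

With the stronger *demand queries*, Feige and Vondrák [5] beat $1-1/e$ by a constant, and Wu and Liu [19] recently reached $0.64443$. Dobzinski and Vondrák [3] proved a hardness of $1-1/(2e)$ in that model, using submodular functions with many "peaks".

### 1.2 Our Results

We show that for succinct utilities and every fixed $\delta>0$, it is NP-hard to achieve the ratio $1-1/e+m^{-1/4+\delta}$ (Theorem 6). This implies the main theorem of [10]. As there, the players are identical, and the reduction is deterministic. Unlike there, the number of players grows with $m$, and the utilities are not given as explicit coverage functions.

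The reduction uses no probabilistically checkable proofs. Every satisfying assignment of a formula contributes valuable bundles, or peaks, to the utility function. The difficulty is to keep the function submodular when a set is close to several peaks. The construction of [3] makes the neighborhoods of the peaks disjoint, and obtains a weaker constant. We let them overlap and add a term that cancels their interaction.

Under the assumption $\mathbf{NP}\ne\mathbf{RP}$, and with non-identical players, we improve the error to $m^{-1/3+\delta}$ (Theorem 10).

We then show that the error cannot be $o(m^{-1/2})$. For an absolute constant $c>0$ and any number of players, a randomized polynomial time algorithm with value queries achieves $1-1/e+c/\sqrt m$. More generally, for $\epsilon\le c$ we achieve $1-1/e+\epsilon$ in time $(nm)^{O(\epsilon^2m+\log m)}$ (Theorem 19). Neither the advantage nor the exponent depends on $n$. A short variant of the argument of [14] shows that $\epsilon\cdot2^{\Omega(\epsilon^2m)}$ value queries are necessary when $\epsilon^2m\gg\log m$ (Proposition 8).

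**Table 1** Polynomial time ratios for monotone submodular utilities and unrestricted $n$. The algorithms are randomized, and $\delta>0$ is any constant.

| | Algorithm | Hardness |
|---|---|---|
| Succinct, if $\mathbf P\ne\mathbf{NP}$ | $1-1/e+\Omega(m^{-1/2})$ | $1-1/e+m^{-1/4+\delta}$ |
| Succinct, if $\mathbf{NP}\ne\mathbf{RP}$ | $1-1/e+\Omega(m^{-1/2})$ | $1-1/e+m^{-1/3+\delta}$ |
| Value queries, unconditional | $1-1/e+\Omega(m^{-1/2})$ | $1-1/e+O(\sqrt{\log m/m})$ |

Section 2 fixes the notation. Sections 3 and 4 contain the two reductions, and Section 5 contains the algorithm.

## 2 Model, Definitions and Notation

Let $M$ be the set of goods. We write $v(T\mid S)=v(S\cup T)-v(S)$, and $S+j$, $S-j$ for adding and removing a good. For a vector $\pi$ we write $\pi(J)=\sum_{j\in J}\pi_j$.

**Definition 1** A *utility function* is a function $v:2^M\to\mathbb R$ with $v(\emptyset)=0$ and $v(j\mid S)\ge v(j\mid T)\ge0$ whenever $S\subseteq T$ and $j\notin T$.

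As in [10], a succinct representation has size polynomial in $n$ and $m$ and allows exact evaluation in polynomial time. The ratio of a randomized algorithm refers to its expected welfare. Our constructions take irrational values, which the following lemma removes.

**Lemma 1** *If a utility function $v$ can be approximated within $m^{-3}/2$ in deterministic polynomial time, then some utility function within $3/m$ of $v$ can be computed exactly in polynomial time.*

*Proof* Let $\hat v$ be the approximation, with $\hat v(\emptyset)=0$. Take $\hat v(S)+m^{-3}|S|(2m+1-|S|)$. The added term has first differences at least $2m^{-3}$ and second differences $-2m^{-3}$. These absorb the errors of $\hat v$. □

## 3 A Hardness of $1-1/e+m^{-1/4+\delta}$

Consider a SAT formula on $N$ variables, with $N$ large and the formula of size polynomial in $N$. Put
$$t=\lceil N^{1/\delta}\rceil,\qquad \eta=1/t,\qquad L=\lceil\ln t\rceil,\qquad \beta=1-2\eta,$$
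and choose a prime $q\in[12NLt^2,\,24NLt^2]$. The goods are the $m=q^2$ points of $\mathbb F_q^2$, and there are $n=q$ players.

**Definition 2** A *peak* is the graph of a polynomial $c+w_1X+\dots+w_NX^N$, where $c\in\mathbb F_q$ and $w\in\{0,1\}^N$ satisfies the formula.

Every peak has $q$ goods, and two peaks share at most $N$. The $q$ peaks of one assignment partition $M$.

We first work with fractional bundles $x\in[0,1/q]^M$ satisfying $x(M)\le L$. Write $r_O=x(O)$ and $r_{OO'}=x(O\cap O')$. Distinct peaks have $r_{OO'}\le\nu:=N/q$. Call $O$ *active* if $r_O>\eta$. With $\ell=2Lt$, the choice of $q$ gives
$$\ell\nu\le\eta/6,\qquad \nu\le\eta^2/12.\tag{1}$$
Fewer than $\ell$ peaks are active. Indeed, the union of $\ell$ active peaks would have mass above $\ell\eta-\ell^2\nu/2>L$.

Let $a(r)=0$ for $r\le\eta$ and $a(r)=1$ for $r\ge2\eta$. In between let $a(r)=3z^2-2z^3$, where $z=r/\eta-1$. Put $A(r)=\int_0^ra$. Then
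$$0\le a'\le\frac3{2\eta},\qquad -a''\le\frac{12a}{\eta^2},\qquad a^2\le\frac{3A}\eta,\qquad r-2\eta\le A(r)\le r.\tag{2}$$
The second bound holds because $a''<0$ only where $a\ge1/2$. The third follows by integrating $(a^2)'\le3a/\eta$.

Define $\varphi$ on $[0,1]$ by $\varphi(0)=0$ and $1+\varphi'=1/(1-\beta A)$. Thus $\varphi''=\beta a(1+\varphi')^2$. With $a_O=a(r_O)$, set
$$U(x)=(1+\eta)\,x(M)+\sum_O\varphi(r_O)-\sum_{\{O,O'\}}a_O\,a_{O'}\,r_{OO'}^2 .$$
The last sum is over unordered pairs of distinct peaks, and only active peaks contribute to either sum. The function $U$ is continuously differentiable and piecewise smooth. Subscripts on $U$ denote partial derivatives.

**Lemma 2** *For all goods $j,j'$ we have $U_j\ge1$, and $U_{jj'}\le U_jU_{j'}$ wherever $U_{jj'}$ is defined.*

*Proof* Put $d_O=\varphi'(r_O)-\eta a_O^2/6$. Since $\varphi'\ge\beta A\ge A/2$, (2) gives $d_O\ge0$. By (1), (2) and Cauchy–Schwarz, the derivative of the last sum with respect to $x_j$ is at most
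$$\ell^2\nu^2\cdot\frac3{2\eta}+\nu\Big(\sum_{O\ni j}a_O\Big)^2\le\eta+\frac\eta6\sum_{O\ni j}a_O^2 .$$
Therefore
$$U_j\ge1+\sum_{O\ni j}d_O.\tag{3}$$

Let $\mathcal T$ be the set of peaks that contain both $j$ and $j'$. Differentiate the last sum twice.

- Applying both derivatives to $r_{OO'}^2$ gives $2\sum_{\{O,O'\}\subseteq\mathcal T}a_Oa_{O'}$.
- Applying both to one factor $a_O$ requires $O\in\mathcal T$. For each such $O$ these terms total at least $-12a_O\ell\nu^2/\eta^2\ge-\eta a_O$.
- All other terms are nonnegative.

Next, $1+d_O\ge(1-\eta/6)(1+\varphi'(r_O))$, so
$$\varphi''(r_O)+\eta a_O\le(1-\eta)\,a_O\,(1+\varphi'(r_O))^2\le a_O(1+d_O)^2 .$$
Finally, Bonferroni's inequality for numbers in $[0,1]$ gives $\sum_{\mathcal T}a_O-\sum_{\{O,O'\}\subseteq\mathcal T}a_Oa_{O'}\le1$. Hence
$$U_{jj'}\le\sum_{\mathcal T}a_O(1+d_O)^2-2\sum_{\{O,O'\}\subseteq\mathcal T}a_Oa_{O'}\le1+\sum_{\mathcal T}(2d_O+d_O^2)\le\Big(1+\sum_{\mathcal T}d_O\Big)^2.$$
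By (3), the right side is at most $U_jU_{j'}$. □

All players receive the utility
$$v(S)=\begin{cases}\min\{1-e^{-U(\mathbf 1_S/q)},\,1-4\eta\}&\text{if }|S|\le Lq,\\ 1-4\eta&\text{otherwise.}\end{cases}$$
To evaluate it we use list decoding, following [2].

**Proposition 3** ([8]) *Given $P\ge1$ points of $\mathbb F_q^2$ and a degree bound $N<q$, one can list all polynomials of degree at most $N$ whose graphs contain at least $2\sqrt{NP}$ of the points, in deterministic time polynomial in $P$ and $q$.*

**Lemma 4** *The function $v$ is a utility function, and it can be approximated within $m^{-3}/2$ in polynomial time given the formula.*

*Proof* By Lemma 2, $1-e^{-U}$ is increasing, and its second derivatives $e^{-U}(U_{jj'}-U_jU_{j'})$ are nonpositive. Truncating at a constant preserves monotonicity and submodularity.

Lemma 2 also gives $U(x)\ge x(M)$, so $v(S)=1-4\eta$ whenever $|S|\ge Lq-1$. Thus the four sets $S$, $S+j$, $S+j'$, $S+j+j'$ either all have size at most $Lq$ or all have the same value. This proves the first claim.

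If $|S|\le Lq$, an active peak contains more than $\eta q\ge2\sqrt{NLq}$ points of $S$. Proposition 3 lists all candidates, and we keep those whose coefficients satisfy the formula. The values of $\varphi$ are integrals of a monotone function bounded by $t$, and can be approximated by Riemann sums. □

**Lemma 5** *If the formula is satisfiable, the optimal welfare is $n(1-4\eta)$. Otherwise it is at most $n(1-1/e+\eta)$.*

*Proof* For $x=\mathbf 1_O/q$, the only active peak is $O$. By (2),
$$U(x)\ge\int_0^1\frac{dr}{1-\beta A(r)}\ge\int_0^{\beta}\frac{du}{1-\beta u}\ge\ln\frac1{1-\beta^2}\ge\ln\frac1{4\eta}.$$
So every peak has the maximum value $1-4\eta$. In the satisfiable case, give the players the $q$ peaks of one assignment.

In the other case there are no peaks, so $v(S)\le1-e^{-(1+\eta)|S|/q}$. The average bundle has $q$ goods, and concavity bounds the average utility by $1-e^{-1-\eta}\le1-1/e+\eta$. □

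Apply Lemma 1, noting that $3/m\le\eta$. The optimum is now either at least $n(1-5\eta)$ or at most $n(1-1/e+2\eta)$. A ratio of $1-1/e+10\eta$ separates these cases. Since $m^{1/4}\le t\sqrt{24NL}$ and $m^\delta\ge N^4$, we have $10\eta\le m^{-1/4+\delta}$ for large $N$. We have proved:

**Theorem 6** *For every fixed $\delta>0$, it is NP-hard to approximate the allocation problem within $1-1/e+m^{-1/4+\delta}$, even if all players have the same succinctly represented monotone submodular utility.*

## 4 A Hardness of $1-1/e+m^{-1/3+\delta}$

We now give each player a single peak, which lets us use a better code. The utilities are of the kind used in [14, 15].

Let $0<\eta<1/2$ and $x_0(y)=2\eta+\eta y$. For $0\le x\le1$ and $y\ge0$ define
$$\psi(x,y)=\begin{cases}1-e^{-x-y}&\text{if }x\le x_0(y),\\ 1-e^{-x_0(y)-y}\,(1-x+x_0(y))&\text{otherwise.}\end{cases}$$
For a set $O$ of $k$ goods let $v_O(S)=\psi(|S\cap O|/k,\,|S\setminus O|/k)$. Say that $S$ *reveals* $O$ if the second case applies. This implies
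$$|S\cap O|>\eta k+\eta|S|/2.\tag{4}$$

**Lemma 7** *The function $v_O$ is a utility function bounded by $1$, and $v_O(O)\ge1-2\eta$. If $S$ does not reveal $O$, then $v_O(S)=1-e^{-|S|/k}$.*

*Proof* In the second case put $z=x_0(y)+y$ and $h=1-x+x_0(y)\ge2\eta$. Then $\psi_x=e^{-z}$ and $\psi_y=e^{-z}((1+\eta)h-\eta)$ are positive. On the boundary $h=1$, the value and both derivatives agree with the first case. Moreover,
$$\psi_{xx}=0,\qquad\psi_{xy}=-(1+\eta)e^{-z},\qquad\psi_{yy}=-(1+\eta)e^{-z}((1+\eta)h-2\eta)$$
are nonpositive. Finally $\psi(1,0)=1-2\eta e^{-2\eta}$. □

We will use the following tail bound. Suppose $n\ge4/\eta$, and $X$ is a hypergeometric variable or a sum of independent indicators, with mean $s/n$. Then $\mathbb Ee^X\le e^{(e-1)s/n}\le e^{\eta s/2}$, so
$$\Pr[X>u+\eta s/2]\le e^{-u}.\tag{5}$$

As a first application, we run the argument of [14] with these utilities.

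**Proposition 8** *Let $0<\epsilon\le1/e$. A randomized algorithm with ratio $1-1/e+\epsilon$ for $\lceil16/\epsilon\rceil$ players needs at least $(\epsilon/3)e^{\epsilon^2m/68}-1$ value queries.*

*Proof* The bound is trivial if $m<17/\epsilon$. Otherwise let $\eta=\epsilon/4$, $n=\lceil4/\eta\rceil$ and $k=\lfloor m/n\rfloor$, and make all but $nk$ goods worthless. Partition the rest at random into sets $O_i$ of size $k$, and give player $i$ the utility $v_{O_i}$.

Fix the coins of an algorithm making $Q$ queries, and run it with the answers $1-e^{-|S|/k}$. By (4) and (5), each query and each output bundle reveals the relevant $O_i$ with probability at most $e^{-\eta k}$. If no query does, this run is the true one. So the expected welfare is at most $n(1-1/e+(Q+1)e^{-\eta k})$.

The optimum is at least $n(1-\epsilon/2)$, which forces $Q+1\ge(\epsilon/2)e^{\eta k}$. Now use $k\ge\epsilon m/17-1$. □

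For the reduction, fix an integer $c\ge\max\{3,1/\delta\}$. Given a formula on $N$ variables, put
$$t=N^c,\qquad\eta=1/t,\qquad n=4t,\qquad d=4c.$$
Choose a prime $q\in(2tN^2d,\,4tN^2d]$, and let $k_0=\lceil2t(d\ln q+2)\rceil$. The goods are $\mathbb F_q\times[k_0]\times\mathbb Z_n$, so $m=O(t^3N^2\log N)$. For large $N$ we have $m<N^d$ and $10\eta\le m^{-1/3+\delta}$.

We concatenate a Parvaresh–Vardy code [16] with a random inner code. Choose an irreducible $E\in\mathbb F_q[X]$ of degree $N$. For each $u\in\mathbb F_q^d$, choose an independent random function $\chi_u:[k_0]\to\mathbb Z_n$. View an assignment $w$ as the coefficient vector of a polynomial $f$ of degree less than $N$. Let $f_l=f^{N^l}\bmod E$ and $u_a=(f_0(a),\dots,f_{d-1}(a))$. The sets
$$O_i(w)=\{(a,b,\chi_{u_a}(b)+i):a\in\mathbb F_q,\ b\in[k_0]\},\qquad i\in\mathbb Z_n,$$
have size $k=qk_0$ and partition the goods.

**Lemma 9** *With probability at least $1/2$ over the functions $\chi_u$, the following holds. Given any $S$ and $i$, one can compute in deterministic polynomial time a list containing every $w$ for which $S$ reveals $O_i(w)$.*

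*Proof* Call $u$ *popular* for $T\subseteq[k_0]\times\mathbb Z_n$ if the graph of $\chi_u$ has more than $\eta k_0/2+\eta|T|/2$ points in $T$. By (5), this has probability at most $e^{-\eta k_0/2}\le e^{-2}q^{-d}$. So the probability that some $T$ has $k_0n$ popular symbols is at most $2^{k_0n}e^{-2k_0n}<1/2$. Assume that no $T$ does.

By shifting we may take $i=0$. Let $T_a$ be the section of $S$ with first coordinate $a$. Enumerate the set $\mathcal U$ of symbols that are popular for some $T_a$. Then $|\mathcal U|\le qk_0n=m<N^d$.

Suppose $S$ reveals $O_0(w)$. Each section contributes at most $k_0$ goods to the intersection. By (4), $u_a$ is therefore popular for $T_a$ for more than $\eta q/2>N^2d$ values of $a$.

We finish with the decoding argument of [9, 16]. Find a nonzero polynomial $Q(Y_0,\dots,Y_{d-1})$, with individual degrees less than $N$, that vanishes on $\mathcal U$. The univariate polynomial $Q(f_0,\dots,f_{d-1})$ has degree less than $N^2d$ and more roots than that, so it is zero. Hence $f$ is a root of $Q(Z,Z^N,\dots,Z^{N^{d-1}})$ in the field $\mathbb F_q[X]/(E)$.

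This last polynomial is nonzero and has degree less than $N^d$. Since $q$ is polynomially bounded, Berlekamp's algorithm finds its roots in deterministic polynomial time. □

Suppose the formula has exactly one satisfying assignment $w$, and the conclusion of Lemma 9 holds. Give player $i$ the utility $v_{O_i(w)}$, adjusted by Lemma 1. The formula, $E$ and the functions $\chi_u$ are a succinct representation. Indeed, decoding $S$ either finds $w$ or shows that $v_{O_i(w)}(S)=1-e^{-|S|/k}$.

The optimum is at least $n(1-3\eta)$. An allocation in which no bundle reveals its player's set has welfare at most $n(1-1/e+\eta)$. So an algorithm with ratio $1-1/e+10\eta$ outputs a revealing bundle with probability at least $\eta$, and decoding that bundle finds $w$.

Valiant and Vazirani [17] showed that finding unique satisfying assignments with inverse polynomial probability in polynomial time implies $\mathbf{NP}=\mathbf{RP}$. Hence:

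**Theorem 10** *For every fixed $\delta>0$, no randomized polynomial time algorithm achieves the ratio $1-1/e+m^{-1/3+\delta}$ for succinctly represented monotone submodular utilities, unless $\mathbf{NP}=\mathbf{RP}$.*

## 5 Beating $1-1/e$ with Value Queries

Fix an optimal allocation $(O_i)$, put $o_i=v_i(O_i)$, and scale so that $\sum_io_i=1$. Let $F_i(x)$ be the expected value of $v_i$ on a set that contains each good $j$ independently with probability $x_j$. A *fractional allocation* is a nonnegative matrix $x$ with $\sum_ix_{ij}\le1$ for all $j$. We put $F(x)=\sum_iF_i(x_i)$. The set $R_p(T)$ keeps each good of $T$ independently with probability $p$. Integrals without limits are over $p\in[0,1]$.

The algorithm has an integer parameter $1\le r\le2\sqrt m$. We choose a small constant $\theta$, then a sufficiently small constant $c_1\le\theta^4$, and put
$$\gamma=c_1/r,\qquad\alpha=\gamma/\theta^2,\qquad K=2m/r.$$
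Thus $\alpha\le\theta^2$ and $\sqrt\gamma\le\theta^2$. In the analysis, $O(\cdot)$ hides constants independent of $\theta$ and $c_1$. The algorithm returns the best of several allocations. We say it *succeeds* if one of them has expected welfare at least $1-1/e+\gamma/10$.

All expectations are estimated by sampling to within $\tau=(nm)^{-C}$, for a large constant $C$. Local searches stop when no step gains $\tau$, which takes polynomially many steps. Each inequality below accumulates only polynomially many such errors, and $\gamma\ge c_1/(2\sqrt m)$, so we omit them.

### 5.1 Two Ways to Succeed

Call a fractional allocation $x$ *tight* if $F(px)\le1-e^{-p}+\gamma$ for all $p\in[0,1]$. Since $\int(2-p)(1-e^{-p})=1/2$, a tight $x$ satisfies
$$\int(2-p)F(px)\le\frac12+\frac{3\gamma}2.\tag{6}$$

**Lemma 11** *Given a fractional allocation that is not tight, we can succeed in polynomial time.*

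*Proof* Some $p$ in a grid of spacing at most $\gamma/2$ has $F(px)\ge1-e^{-p}+\gamma/2$. For each grid point, run continuous greedy [1, 18] from $px$ for time $1-p$. It increases $F$ at rate at least $1-F$, so for this $p$ it ends with $F\ge1-1/e+\gamma/(2e)$. Assign the goods independently according to the result. □

The next lemma extends the $\Omega(1/n)$ advantage of [6] to a small group within a large market.

**Lemma 12** *Given a set $I$ of at most $r$ players with $\sum_{i\in I}o_i\ge\mu:=\theta^2$, we can find in polynomial time a fractional allocation that is not tight.*

*Proof* Put $\zeta=\mu/64$, $\xi=\zeta/r$ and $\kappa=\xi\zeta^2\mu/1000$. Take $c_1$ small enough that $\gamma<\kappa\mu/6$.

Let $P_i(x)=F_i(1-e^{-x_i})$, with the exponential taken coordinatewise, and let $P=\sum_iP_i\le F$. The gradient of $P$ is nonnegative and nonincreasing. Submodularity gives $\sum_{j\in O_i}\partial_{ij}P\ge o_i-P_i$.

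Let $a_i=1+\kappa$ for $i\in I$ and $a_i=1$ otherwise. By Frank–Wolfe steps, find a stationary fractional allocation $x$ for the smooth function
$$\Psi(x)=\sum_ia_i\int\frac{1-p}p\,P_i(px).$$
With $\lambda_j=\max_i\partial_{ij}\Psi(x)$, stationarity and integration by parts give
$$\sum_ia_i\int(1-p)(o_i-P_i(px))\le\sum_j\lambda_j\le\langle x,\nabla\Psi(x)\rangle=\sum_ia_i\int P_i(px)\le2 .$$
Writing $h=\sum_{i\in I}\int P_i(px)\le1$, we obtain
$$\int(2-p)P(px)\ge\frac12+\kappa\Big(\frac\mu2-2h\Big).\tag{7}$$
Suppose $x$ is tight. Then (6) and (7) force $h>\mu/8$.

We have $h=\sum_{i\in I,\,j}x_{ij}\int(1-p)\,\partial_{ij}P(px)$. The pairs with $x_{ij}<\xi$ contribute at most $r\xi\sum_j\lambda_j\le\mu/16$. Let $J$ consist of the other pairs in this sum, and let $D(p)=\sum_Jx_{ij}\,\partial_{ij}P(px)$. Then $\int D\ge\mu/16$. Also $\int_0^\zeta D\le P(\zeta x)\le\zeta+\gamma\le\mu/32$. Hence $\int p^2D\ge\zeta^2\mu/32$.

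Let $x^J$ be the restriction of $x$ to $J$. For $p\le2/3$,
$$F(px)=P(-\ln(1-px))\ge P\Big(px+\frac{p^2\xi}2x^J\Big)\ge P(px)+\frac{p^2\xi}2D(3p/2).$$
The last term integrates over $[0,2/3]$ to at least $\xi\zeta^2\mu/216\ge4\kappa$. With (7), this gives $\int(2-p)F(px)\ge1/2+2\kappa$, contradicting (6). □

### 5.2 Local Search

We use a potential in the style of Filmus and Ward [7]. Define the monotone submodular functions
$$g_i(T)=\int\frac{1-p}pF_i(p\mathbf 1_T),\qquad W_i(T)=\int(1-p)F_i(p\mathbf 1_T),\qquad H_i(T)=\int F_i(p\mathbf 1_T).$$
Integration by parts gives
$$\sum_{j\in T}g_i(j\mid T-j)=H_i(T).\tag{8}$$
The algorithm finds an allocation $S=(S_i)$ for which no reassignment of at most $b$ goods increases $\sum_ig_i(S_i)$. Here $b\ge2$ is chosen later. The potential is at most $m$, so this takes time $(nm)^{O(b)}$.

The algorithm applies Lemma 11 to $S$. It also applies Lemmas 12 and 11 to the $r$ players with the largest $W_i(S_i)$, or to all players if $n<r$. From now on, assume that these attempts do not succeed. In particular, $S$ is tight.

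Let $f(p)=\sum_iF_i(p\mathbf 1_{S_i})$, which is concave. For $j\in S_i$ put
$$d_j(p)=\partial_jF_i(p\mathbf 1_{S_i}),\qquad\pi_j=\int(1-p)d_j,\qquad w_j=\int p(1-p)d_j .$$
Then $f'=\sum_jd_j$. The numbers $\pi_j$, $w_j$ and $\int p\,d_j$ are the marginal values of $j$ with respect to $S_i-j$ under $g_i$, $W_i$ and $H_i$ respectively.

Order each $O_i$, and let $O_i^{<j}$ be the goods before $j$. For $T\subseteq S_i$ and $j\in O_i$ define
$$u_j^T=\int(1-p)\,\mathbb E\,v_i\big(j\mid R_p(T)\cup O_i^{<j}\big),\qquad u_j=u_j^{S_i}.$$
Adding goods in order and using submodularity gives
$$g_i(B\mid T')\ge u^T(B)\qquad\text{for }T'\subseteq T,\ B\subseteq O_i\setminus T'.\tag{9}$$
Put $\sigma_i=\pi(O_i)-o_i/2+W_i(S_i)$. Telescoping gives, for every $A\subseteq S_i$,
$$u^{S_i\setminus A}(O_i)\ge o_i/2-W_i(S_i\setminus A)\ge\pi(O_i)-\sigma_i+w(A).\tag{10}$$

Call player $i$ *small* if $|S_i|\le K$ and $|O_i|\le K$. Fewer than $r$ players are not small. Let $\Delta=\bigcup_i(S_i\cap O_i)$. Let $G$ be the set of goods outside $\Delta$ that small players hold in $S$. Put $w_0=3/e-1>0$.

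**Lemma 13** *The following hold.*

1. *$u_j\le\pi_j$ and $\sigma_i\ge0$ for all $j,i$. Both $\pi(M)-u(M)$ and $\sum_i\sigma_i$ are at most $3\gamma/2$.*
2. *$\pi(J)\le2\sqrt{w(J)}+\gamma$ for every $J\subseteq M$.*
3. *$w(M)=w_0+O(\theta^2)$ and $2\int f-f(1)\le w_0+O(\theta^2)$.*
4. *$\pi(\Delta)=O(\theta^2)$ and $w(M\setminus G)=O(\theta^2)$.*

*Proof* For $j\notin\Delta$, moving $j$ to its optimal owner does not help, so $u_j\le\pi_j$ by (9). For $j\in\Delta$ we have $u_j\le\int(1-p)^2d_j=\pi_j-w_j$. By (10), $\sigma_i\ge\pi(O_i)-u(O_i)\ge0$. By (8), $\sum_i\sigma_i=\int(2-p)f-1/2$. Now (6) gives part 1, and also $w(\Delta)\le3\gamma/2$.

For part 2, split the integrals defining $\pi$ at $z$. This gives $\pi(J)\le f(z)+w(J)/z\le z+\gamma+w(J)/z$. Take $z=\sqrt{w(J)}$.

The function $1-e^{-p}+\gamma-f(p)$ is nonnegative. Since $\int(2-p)f\ge1/2$, its integral is at most $3\gamma/2$. Hence $\int f=1/e+O(\gamma)$ and $w(M)=\int(2p-1)f=w_0+O(\gamma)$. Averaging over $[1-\sqrt\gamma,1]$ gives $f(1)\ge1-1/e-O(\sqrt\gamma)$. This proves part 3.

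Part 2 now gives $\pi(\Delta)=O(\theta^2)$. Next, $o_i\ge2(W_i(S_i)-\sigma_i)$. If the players chosen for Lemma 12 had $\sum W_i(S_i)\ge\theta^2$, they would have $\sum o_i\ge\theta^2$, and we would have succeeded. So any $r$ or fewer players have $\sum w(S_i)\le\sum W_i(S_i)<\theta^2$. This proves part 4. □

Removing a set $B$ from its holders lowers the potential by $\sum_i[g_i(S_i)-g_i(S_i\setminus B)]$. Write this loss as $\pi(B)+X(B)$, and let $y_j(B)=X(B+j)-X(B-j)$. Each $y_j$ is nonnegative and nondecreasing, and $X$ is additive over different holders.

Give every good an independent uniform time in $[0,1]$, and let $Z_t$ be the set of goods with time at most $t$. Then
$$\mathbb E\,y_j(Z_t)=\int(1-p)\,d_j((1-t)p)-\pi_j\le\frac t{1-t}\,\pi_j,\tag{11}$$
where the inequality follows by the change of variable $p'=(1-t)p$.

**Lemma 14** *If $r=\lceil\sqrt m\rceil$ and $b=2$, the attempts above succeed.*

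*Proof* Suppose not. Let $s\in G\cap S_i$ and $j\in O_i\setminus\Delta$. These goods have different holders. Moving both to their optimal owners does not help, so (9) gives
$$u_j^{S_i-s}-\pi_j\le\pi_s-u_s.$$
For $j\in O_i\cap\Delta$, (9) gives $u_j^{S_i-s}-\pi_j\le y_j(\{s\})$. Summing over $j\in O_i$ and using (10),
$$w_s\le\sigma_i+K(\pi_s-u_s)+\sum_{j\in O_i\cap\Delta}y_j(\{s\}).$$
Dividing (11) by $t$ and letting $t\to0$ shows that $\sum_sy_j(\{s\})\le\pi_j$. Summing over $s\in G$ therefore gives
$$w(G)\le3K\gamma+\pi(\Delta)=O(\theta^2).$$
For small $\theta$ this contradicts $w(G)=w_0-O(\theta^2)$. □

### 5.3 Larger Moves

For general $r$, take $b=\lceil C'(m/r^2+\log(nm))\rceil$ if $n\le m$, and $b=\lceil C'(m/r^2+\log m)\rceil$ otherwise, with $C'$ a large constant. In both cases $b=O(m/r^2+\log m)$.

The random sets below have expected size at most $2\alpha K\le m/r^2$. By the Chernoff bound they exceed size $b$ with probability at most $2^{-b}$. At most $2m$ players hold goods in $S$ or in the optimum, so these events contribute a negligible error, which we omit.

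We will show that a small sample of $O_i$ nearly determines all of $O_i$. This use of a small fingerprint is borrowed from the container method [11].

For $j\in O_i$ let $\hat y_j(t)=y_j(Z_t\cap O_i)$ if $i$ is small, and $\hat y_j(t)=0$ otherwise. Put
$$Y(t)=\sum_j\mathbb E\,y_j(Z_t),\qquad\hat Y(t)=\sum_j\mathbb E\,\hat y_j(t)\le Y(t).$$
Differentiating in $t$ shows that $\mathbb EX(Z_t)=\int_0^tY$ and $\sum_{i\text{ small}}\mathbb EX(Z_t\cap O_i)=\int_0^t\hat Y$.

Sum the identity in (11) over $j$, and use $f(1-t)\ge(1-t)f(1)$. For $t\le\alpha$ this gives
$$Y(t)=(1-t)^{-2}\int_0^{1-t}f-\int f\le t\Big(2\int f-f(1)+O(t)\Big).$$
By Lemma 13, we can fix $w^*=w_0+O(\theta^2)$ such that
$$2\int f-f(1)\le w^*\qquad\text{and}\qquad Y(t)\le tw^*\quad\text{for }t\le\alpha.\tag{12}$$

**Lemma 15** *Every random set $A\subseteq Z_\alpha\cap G$ satisfies*
$$\mathbb E[\alpha w(A)-X(A)]\le\int_0^\alpha\hat Y+O(\theta^2\alpha^2).$$

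*Proof* For a small player $i$, let $A_i=A\cap S_i$, and let $B_i$ be an independent copy of $R_\alpha(O_i)$. Consider moving all goods of $A_i\cup B_i$ to their optimal owners.

The goods of $B_i\setminus\Delta$ are not held by $i$. So removing $A_i\cup B_i$ costs at most
$$\pi(A_i)+X(A_i)+\pi(B_i)+X(B_i)+\sum_{j\in B_i\cap\Delta}y_j\big(A_i\cup(B_i\cap\Delta)\big).$$
The set $A_i\cup(B_i\cap\Delta)$ is contained in a copy of $R_\alpha(S_i)$, and $y_j$ ignores whether $j$ is present. By (11), the last sum has expectation at most $2\alpha^2\pi(S_i\cap\Delta)$.

By (9), handing out the removed goods gains at least $u(A_i)+u^{S_i\setminus A_i}(B_i)$. By (10), the second term has expectation at least $\alpha(\pi(O_i)-\sigma_i+\mathbb Ew(A_i))$. The move does not increase the potential, so
$$\mathbb E[\alpha w(A_i)-X(A_i)]\le\mathbb EX(B_i)+\alpha\sigma_i+\alpha(\pi-u)(S_i)+2\alpha^2\pi(S_i\cap\Delta).$$
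Sum over the small players, and use Lemma 13 with $\gamma=\theta^2\alpha$. □

For a set $B$ of at most $b$ goods, the algorithm can compute the *container*
$$C(B)=\{j:\ y_j(B)\ge\alpha w_j/4\ \text{ and }\ w_j\ge\sqrt\theta\,\pi_j\}.$$
Sampling errors change these thresholds by a factor $1+o(1)$, except for goods of negligible weight. This affects only the constants below. Let $\mathcal C$ consist of all containers and the empty set.

**Lemma 16** *There are sets $C_i\in\mathcal C$ with $\sum_i\pi(C_i\mathbin\triangle O_i)=O(\theta^{1/4})$.*

*Proof* Call $j$ *cheap at time $t$* if $y_j(Z_t)\le\alpha w_j/2$. Let $c(t)$ be the expected $w$-weight of the cheap goods. Put $t_1=(1-2\theta)\alpha$, and let $t\in[(1-\theta)\alpha,\alpha]$.

Let $A$ consist of $Z_{t_1}\cap G$ together with the goods of $(Z_t\setminus Z_{t_1})\cap G$ that are cheap at time $t$. Each good of the second kind increases $X$ by at most $\alpha w_j/2$. Whether a good is cheap does not depend on its own time. By (12) and Lemma 13,
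$$\begin{aligned}\mathbb E[\alpha w(A)-X(A)]&\ge\Big(\alpha t_1-\frac{t_1^2}2\Big)w_0+\frac{\theta\alpha^2}2c(t)-O(\theta^2\alpha^2)\\&\ge\frac{\alpha^2}2\big(w^*+\theta c(t)\big)-O(\theta^2\alpha^2).\end{aligned}$$
Comparing with Lemma 15,
$$\frac{\theta\alpha^2}2c(t)+\int_0^\alpha\big(sw^*-\hat Y(s)\big)\,ds=O(\theta^2\alpha^2).$$
The integrand is nonnegative by (12). So we can fix $t\in[(1-\theta)\alpha,\alpha]$ with
$$c(t)=O(\theta),\qquad tw^*-\hat Y(t)=O(\theta\alpha).\tag{13}$$
Let $B_i=Z_t\cap O_i$. Take $C_i=C(B_i)$ for small $i$, and $C_i=\emptyset$ otherwise.

*Missing goods.* Let $J=\bigcup_i(O_i\setminus C_i)$. Goods with $w_j<\sqrt\theta\pi_j$ have total $w$-weight at most $\sqrt\theta$. Every other good of $J$ with $w_j>0$ has $\hat y_j(t)<\alpha w_j/4$. Such a good is either cheap or satisfies $y_j(Z_t)-\hat y_j(t)>\alpha w_j/4$. Hence
$$\mathbb Ew(J)\le\sqrt\theta+c(t)+\frac4\alpha\big(Y(t)-\hat Y(t)\big)=O(\sqrt\theta).$$
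Part 2 of Lemma 13 gives $\mathbb E\pi(J)=O(\theta^{1/4})$.

*Extra goods.* For any $B$, (8) and the submodularity of the $H_i$ give
$$\sum_{j\notin B}y_j(B)=\sum_iH_i(S_i\setminus B)-\pi(M\setminus B)\le\sum_{j\in B}\int(1-2p)d_j .$$
Apply this to every $B_i$ and add. By (12),
$$\sum_i\mathbb E\sum_{j\notin B_i}y_j(B_i)\le t\int(1-2p)f'=t\Big(2\int f-f(1)\Big)\le tw^*.$$
All terms on the left are nonnegative. Those with $i$ small and $j\in O_i$ contribute $(1-t)\hat Y(t)$. By (13), the terms with $j\notin O_i$ total $O(\theta\alpha)$.

Each $j\in C_i$ has $\pi_j\le4y_j(B_i)/(\alpha\sqrt\theta)$. Therefore $\sum_i\mathbb E\pi(C_i\setminus O_i)=O(\sqrt\theta)$. Some choice of the times attains the sum of the two expected bounds. □

The algorithm does not know which container belongs to which player, so it solves a linear program. A *configuration solution* gives each player a distribution over bundles, such that each good is used with total probability at most one. Its value is the expected sum of the utilities.

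**Proposition 17** ([5]) *There is a constant $\rho>1-1/e$ with the following property. Given an explicit configuration solution for monotone submodular utilities, a randomized polynomial time procedure finds an allocation whose expected welfare is at least $\rho$ times its value. The procedure needs no demand queries.*

**Lemma 18** *If the earlier attempts fail, we can succeed in time $(nm)^{O(b)}$.*

*Proof* Let $\beta=\theta^{1/8}$, and define the utility functions $v_i'(T)=\mathbb E\,v_i(T\mid R_\beta(S_i))$. In computations we replace the expectation by an average over polynomially many samples, which is again submodular. We have
$$\sum_iv_i'(O_i)\ge1-f(\beta)\ge1-\beta-\gamma,\qquad v_i'(\{j\})\le2\pi_j/\beta .$$
For $j\in S_i$, the second bound follows from the definition of $\pi_j$. For $j\notin S_i$, it follows from $(\beta/2)v_i'(\{j\})\le g_i(j\mid S_i)\le\pi_j$.

Use variables $x_{iC}\ge0$ for $C\in\mathcal C$, and $z_{iCj}\in[0,x_{iC}]$ for $j\in C$. Solve
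$$\max\ \sum_{i,C}\Big(x_{iC}\,v_i'(C)-\sum_{j\in C}z_{iCj}\,v_i'(\{j\})\Big)$$
subject to $\sum_Cx_{iC}\le1$ for all $i$, and $\sum_{i,\,C\ni j}(x_{iC}-z_{iCj})\le1$ for all $j$.

One feasible solution gives $C_i$ to player $i$ and discards $C_i\setminus O_i$. By Lemma 16, its value is at least
$$\sum_i\Big(v_i'(O_i)-\frac2\beta\pi(C_i\mathbin\triangle O_i)\Big)\ge1-O(\theta^{1/8}).$$

Given an optimal solution, let player $i$ draw $C$ with probability $x_{iC}$. The player then draws a uniform $\lambda\in[0,1]$ and keeps the goods with $z_{iCj}/x_{iC}<\lambda$. This is an explicit configuration solution. By subadditivity, its value is at least that of the linear program.

Proposition 17 rounds it to an allocation $(T_i)$. Finally, give each good independently to its holder in $S$ with probability $\beta$, and otherwise to its holder in $(T_i)$. Conditioned on the goods it receives from $S_i$, player $i$ keeps each good of $T_i$ with probability at least $1-\beta$. By submodularity, its expected utility is at least $(1-\beta)v_i'(T_i)$.

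The expected welfare is thus at least $\rho(1-O(\theta^{1/8}))$. For small $\theta$ this exceeds $1-1/e+\gamma/10$. □

Put $c=c_1/20$. For $\epsilon\le c/\sqrt m$, use Lemma 14. For $c/\sqrt m<\epsilon\le c$, take $r=\lfloor c_1/(10\epsilon)\rfloor$ and use Lemma 18. In both cases $\gamma/10\ge\epsilon$, and we obtain:

**Theorem 19** *There is an absolute constant $c>0$ such that the following holds for any number of players with monotone submodular utilities. A randomized algorithm using value queries achieves the ratio $1-1/e+c/\sqrt m$ in polynomial time. For every $0<\epsilon\le c$, such an algorithm achieves the ratio $1-1/e+\epsilon$ in time $(nm)^{O(\epsilon^2m+\log m)}$.*

## 6 Conclusion and Open Problems

For succinct monotone submodular utilities, the error term in the $1-1/e$ hardness can be made polynomially small. The exponent is at least $1/4-\delta$ if $\mathbf P\ne\mathbf{NP}$ and at least $1/3-\delta$ if $\mathbf{NP}\ne\mathbf{RP}$, while Theorem 19 caps it at $1/2$ for randomized algorithms. We have not closed this gap. With polynomially many value queries, the best advantage over $1-1/e$ lies between $\Omega(1/\sqrt m)$ and $O(\sqrt{\log m/m})$. It is open whether a polynomially small error is also NP-hard for explicit coverage utilities. Our hardness results do not apply to demand queries, where the best constant remains unknown.
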